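\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\vol}{\operatorname{vol}}

\title{Almost Every Minimum-Energy Extremal of a Planar\\ or Finite-Horizon Sinai Billiard Is Zeno}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid maximum principle lifts an optimal control problem with impacts to a volume-preserving hybrid system. Clark, Oprea and Graven used this structure to control steady Zeno extremals, and left open the case of spasmodic ones, which escape to infinity. It is shown here that spasmodic Zeno extremals can have full measure. The system is a force-controlled particle in a flat torus of dimension $d\ge2$, with elastic impacts on disjoint, smooth, positively curved convex obstacles and with cost $\frac12\int|u|^2dt$. If the billiard has finite horizon, the extremals that survive past time $T$ fill a set of volume exactly $cT^{-6d}$ with $0<c<\infty$, and almost every extremal is spasmodic Zeno. The volume stays finite in each bounded range of the Hamiltonian after adding a position-dependent running cost and a potential that does not press the particle against the walls.

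When $d=2$ and these extra terms are absent, almost every extremal is spasmodic Zeno with no condition on the horizon. One arbitrarily small obstacle is enough. In this case explicit inequalities decide which non-grazing extremals are Zeno, and along each of these the speed grows at least geometrically in the number of impacts.
\end{abstract}

\section{Introduction}
The maximum principle replaces a search over controls by a search over initial co-states. One picks a covector, follows its extremal until the terminal time, and checks the terminal condition. This presumes that the extremal lasts until the terminal time. In a system with impacts it may instead be Zeno, with infinitely many impacts accumulating at an earlier time.

Clark, Oprea and Graven \cite{COG} observed that the extremal flow of a hybrid system is symplectic. Under a regularity assumption on the reset, they deduced that above almost every state almost no covector has a \emph{steady} Zeno extremal, that is, one whose impacts keep returning to a compact set. Their result on terminal conditions assumes in addition that there are no \emph{spasmodic} Zeno extremals, which leave every compact set. They point out in \cite[\S9.3]{COG} that a quadratic cost with weakly actuated impacts leads to non-compact energy levels, and they leave the spasmodic case open. The purpose of this work is to find out whether their conclusion can be extended to that case.

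The basic problem considered here is
\begin{equation}\label{eq:intro}
\min\ \int_0^T\frac12|u|^2\,dt,\qquad \ddot q=u,\qquad\text{with specular reflection at the walls.}
\end{equation}
As a first example, let the particle move in $[0,1]$. Between impacts an extremal is a cubic polynomial in time. At an impact the velocity $v=\dot q$, the control $u$ and the jerk $j=\dot u$ all change sign. Unfolding the reflections gives a single cubic, so no extremal is Zeno. Now let the particle move in the plane and strike a convex obstacle of curvature at least $\kappa$. After unfolding, $v$ and $u$ are still continuous, but the jerk jumps:
\[
j^+=j^-+\theta\,u_\perp,\qquad \theta\ge2\kappa|v|,
\]
where $u_\perp$ is the part of $u$ orthogonal to $v$. This suggests a feedback loop in which impacts amplify the control, the control accelerates the particle, and the impacts become more frequent.

The contribution of this work is to prove that blow-up is the typical outcome for dispersing (Sinai) billiards in the torus $\T^d$, $d\ge2$.
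\begin{enumerate}
\item If the horizon is finite, the initial data whose extremals for \eqref{eq:intro} survive past time $T$ have finite total volume, equal to $cT^{-6d}$. The phase space has infinite volume, and almost every point of it is spasmodic Zeno (Theorem~\ref{thm:free}).
\item If the horizon is finite, one may add a smooth running cost $U(q)$ and a smooth potential whose force does not point into the walls. The survivors still have finite volume in each bounded range of the Hamiltonian, and finite total volume if $d\ge3$ (Theorem~\ref{thm:forced}). The extremals that last forever can then have positive volume (Example~\ref{ex:elliptic}).
\item If $d=2$, almost every extremal for \eqref{eq:intro} is Zeno whatever the horizon. A non-grazing extremal is Zeno exactly when it enters an explicit cone, and then its speed and its cost diverge (Theorem~\ref{thm:planar}).
\end{enumerate}
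The restriction to steady Zeno in \cite{COG} therefore cannot be removed, even for time-independent, fully actuated systems with elastic impacts and compact configuration space.

Volume-preserving systems with spasmodic Zeno trajectories were known. Clark and Bloch \cite{CB} give examples, including an elastic one on a non-compact strip, and \cite[\S7]{COG} gives one on a shrinking domain. These are uncontrolled systems. Later work on optimal control shows that Zeno executions can be optimal when the uncontrolled system is already Zeno \cite{CO22,Cl24}. For the inelastic ball in \cite{CO22}, the Zeno co-states appear numerically to form a curve. The null-set theorem in \cite{CO25} again concerns steady Zeno. The closest result on blow-up that we know concerns Riemannian cubics \cite{NHP}, the analogue of \eqref{eq:intro} without walls. Pauley \cite{Pa} showed that in strictly negative curvature \emph{some} cubics cannot be extended for all time. The analogy between dispersing walls and negative curvature underlies Sinai's work \cite{Si}, and invariant cones are a standard tool for such systems \cite{CM,Wo}. No ergodic theory of billiards is needed below.

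The systems are defined in Section~\ref{sec:tables} and the control problem in Section~\ref{sec:problem}. Section~\ref{sec:flow} computes the jump of the co-state. The finite-volume theorems are proved in Section~\ref{sec:volume} and the planar theorem in Section~\ref{sec:planar}. Section~\ref{sec:examples} contains examples that mark the limits of these results.

Smooth means $C^\infty$. Bivectors carry the inner product $\langle x\wedge y,x'\wedge y'\rangle=(x\cdot x')(y\cdot y')-(x\cdot y')(y\cdot x')$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Dispersing Impact Systems}\label{sec:tables}
\begin{definition}[Dispersing Table]
Let $d\ge2$. Take a non-empty, locally finite, $\mathbb Z^d$-invariant family of pairwise disjoint compact convex bodies in $\R^d$, called scatterers, with smooth boundaries and positive principal curvatures. Let $\hat Q$ be the complement of their interiors. Then $Q=\hat Q/\mathbb Z^d\subset\T^d$ is a \emph{dispersing table}. It has \emph{finite horizon} if, for some $L$, every straight segment of length $L$ meets the interior of a scatterer.
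\end{definition}

Let $n$ be the unit normal of $\partial Q$ pointing into $Q$, and let $B=dn$ be the shape operator. Fix $\kappa>0$ with $B\ge\kappa$, and let $\ell_0>0$ be the least distance between distinct scatterers. Write $x_n=x\cdot n$ and $Rx=x-2x_nn$. Paths in $Q$ are lifted to $\hat Q$ whenever convenient.

\begin{remark}
Finite-horizon tables exist in every dimension. To see this, take a Poisson process of intensity $\varepsilon^{-d}$ in $\T^d$, and put a ball of radius $\varepsilon$ around each point with no other point within $3\varepsilon$. A segment of length $1/2$ contains the centers of $c/\varepsilon$ disjoint balls of radius $4\varepsilon$. Independently and with a fixed positive probability, each of these contains exactly one point of the process, lying within $\varepsilon/2$ of its center. So the segment passes within $\varepsilon/2$ of a retained point except with probability $e^{-c/\varepsilon}$. For small $\varepsilon$, a union bound over an $\varepsilon/4$-net of segments gives a table with finite horizon.
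\end{remark}

Let $V:\T^d\to\R$ be a smooth potential and $f=-\nabla V$. The controlled system on $M=Q\times\R^d$ is
\begin{equation}\label{eq:system}
\begin{cases}
\dot q=v,\quad \dot v=f(q)+u, & q\notin\partial Q,\\
v^+=Rv^-, & q\in\partial Q,\ v_n^-<0,
\end{cases}
\qquad u\in\R^d.
\end{equation}
This is a controlled mechanical system with weakly actuated resets in the sense of \cite[\S5]{COG}. The following assumption is in force throughout.

\begin{assume}\label{ass:force}
The force does not point into the walls: $f_n\ge0$ on $\partial Q$.
\end{assume}

\section{Problem Statement}\label{sec:problem}
\begin{problem}[Minimum energy]
Given a smooth function $U:\T^d\to\R$, minimize $\int_0^T\big(\frac12|u|^2+U(q)\big)dt$ subject to \eqref{eq:system}, with fixed end-points or with a terminal cost added. The \emph{free problem} is the case $V=U=0$.
\end{problem}

The boundary conditions do not affect the extremal flow. If $(p_q,p_v)$ is the co-state, the minimizing control is $u=-p_v$. We put $j=p_q$ and use $z=(q,v,u,j)$ as coordinates on $T^*M$. The canonical one-form is $j\cdot dq-u\cdot dv$, and the Liouville volume $\vol$ is Lebesgue measure. The optimal Hamiltonian is
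\begin{equation}\label{eq:H}
H=v\cdot j-\tfrac12|u|^2-u\cdot f(q)+U(q).
\end{equation}
During a \emph{flight}, meaning an interval between impacts, an extremal satisfies
\begin{equation}\label{eq:flight}
\dot q=v,\qquad \dot v=f+u,\qquad \dot u=j,\qquad \frac{dj}{dt}=Df\,u-\nabla U.
\end{equation}
At an impact it jumps by the \emph{extended reset} of \cite[\S4]{COG}. This is the lift of $(q,v)\mapsto(q,Rv)$ that preserves $H$ and the restriction of the canonical one-form to $\{q\in\partial Q\}$. Proposition~\ref{prop:reset} shows that it exists and is unique.

The vector field \eqref{eq:flight} has linear growth, so its flow on $\T^d\times\R^{3d}$ is complete. An extremal starting in the interior of $Q$ is therefore of exactly one of the following three kinds.

\begin{definition}[Lifespan]
An extremal is
\begin{enumerate}
\item \emph{grazing} if, after finitely many impacts, it reaches $\partial Q$ with $v_n=0$ at a time $\zeta$, where it is stopped;
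\item \emph{Zeno} if it has infinitely many impact times $t_i$ increasing to some $\zeta<\infty$;
\item \emph{complete} otherwise, in which case $\zeta=\infty$.
\end{enumerate}
We call $\zeta=\zeta(z)$ the \emph{lifespan} and write $\varphi_t(z)$, $0\le t<\zeta$, for the extremal. The set of survivors at time $T$ is
\[
D_T=\{z\in T^*M:\ q\notin\partial Q,\ \zeta(z)>T\}.
\]
\end{definition}

\begin{definition}[Zeno Types, \cite{CB,COG}]
A Zeno extremal is \emph{spasmodic} if its pre-impact states eventually leave each compact subset of $T^*M$, and \emph{steady} otherwise.
\end{definition}

\section{The Extremal Flow}\label{sec:flow}
\subsection{The Extended Reset}
At an impact, let $Px=x-(x_n/v_n)v$ be the projection onto the tangent plane of the wall along $v$. Define a symmetric operator $\Theta\ge0$ by
\[
\Theta x\cdot y=2|v_n|\,BPx\cdot Py .
\]
Note that $\Theta v=0$. This is the operator that describes the dispersion of wave fronts in the uncontrolled billiard \cite{CM}.

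\begin{proposition}\label{prop:reset}
In terms of pre-impact values, the extended reset is
\begin{equation}\label{eq:reset}
v^+=Rv,\qquad u^+=Ru,\qquad j^+=R(j+\eta),\qquad \eta=\Theta u-2f_n\frac{u_n}{v_n}\,n .
\end{equation}
\end{proposition}
\begin{proof}
Vary $(q,v)$ in the direction $(\xi,\nu)$, where $\xi_n=0$. Preservation of the one-form reads
\[
j^+\cdot\xi-u^+\cdot\big(R\nu-2v_nB\xi-2(v\cdot B\xi)n\big)=j\cdot\xi-u\cdot\nu .
\]
The terms in $\nu$ give $u^+=Ru$. Define $\eta$ by $j^+=R(j+\eta)$. The terms in $\xi$ give
\[
\eta\cdot\xi=-2(v_nu-u_nv)\cdot B\xi=\Theta u\cdot\xi .
\]
Hence $\eta-\Theta u$ is a multiple of $n$. Conservation of $H$ is equivalent to $\eta\cdot v=-2f_nu_n$, which determines the multiple.
\end{proof}

\subsection{Two Convexity Inequalities}
Along an extremal put
\[
r=|v|,\qquad a=|u|,\qquad K=u\cdot v,\qquad W=v\wedge u,\qquad w=|W|,\qquad X=f\wedge u+v\wedge j .
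\]
The functions $r,a,K,w$ are continuous across impacts, and $\dot W=X$ during flights. Set $\gamma=0$ for the free problem and $\gamma=1$ otherwise.

We will also \emph{unfold} the extremal. Let $R_i$ be the reflection at time $t_i$, and let $G(t)=R_1\cdots R_i$ on $(t_i,t_{i+1})$. Put $\tilde v=Gv$, $\tilde u=Gu$ and $\tilde\jmath=Gj$. By \eqref{eq:reset}, $\tilde v$ and $\tilde u$ are continuous. Their derivatives are $\tilde u+Gf$ and $\tilde\jmath$.

\begin{lemma}\label{lem:convex}
In the sense of distributions on $(0,\zeta)$,
\begin{equation}\label{eq:convex1}
\frac{d^2}{dt^2}\frac{a^2}{2}=\frac{d}{dt}(u\cdot j)\ \ge\ |j|^2-C\gamma(1+a^2).
\end{equation}
On any interval where $r>0$,
\begin{equation}\label{eq:convex2}
\frac{d}{dt}\langle W,X\rangle\ \ge\ |X|^2+2\kappa\sum_i|v_n(t_i)|\,w(t_i)^2\,\delta_{t_i}-\mathcal E,
\end{equation}
where
\[
\mathcal E=\frac ar\,w|X|+\Big(\frac{|v\cdot j|}{r^2}+C\Big)w^2+C\gamma\Big(\frac{a^2}{r}+|j|+r\Big)w .
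\]
The constant $C$ depends only on $V$ and $U$.
\end{lemma}
\begin{proof}
During flights \eqref{eq:convex1} follows from \eqref{eq:flight}. At an impact $u\cdot j$ jumps by $\Theta u\cdot u+2f_nu_n^2/|v_n|$, which is non-negative by Assumption~\ref{ass:force}.

For \eqref{eq:convex2}, during a flight we have
\[
\dot X=u\wedge j+\big(Df\,v\wedge u+v\wedge Df\,u\big)+2f\wedge j-v\wedge\nabla U .
\]
The bracket is a linear function of $v\wedge u$, so its norm is at most $Cw$. Expanding inner products gives
\[
r^2\langle W,u\wedge j\rangle=K\langle W,v\wedge j\rangle-(v\cdot j)\,w^2 .
\]
Since $|K|\le ra$ and $|v\wedge j|\le|X|+C\gamma a$, we obtain $|\langle W,\dot X\rangle|\le\mathcal E$.

At an impact, with $R$ acting on bivectors, \eqref{eq:reset} gives $W^+=RW$ and
\[
X^+=R\big(X+v\wedge\Theta u-2f_n\,n\wedge Pu\big).
\]
As $W=v\wedge Pu$, the jump of $\langle W,X\rangle$ equals
\[
2|v_n|\big(r^2\,BPu\cdot Pu+f_n|Pu|^2\big)\ \ge\ 2\kappa|v_n|\,r^2|Pu|^2\ \ge\ 2\kappa|v_n|\,w^2 .\qedhere
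\]
\end{proof}

\subsection{Null Sets}
Impacts are transverse, so $D_t$ is open, and $\varphi_t$ is smooth on the open subset of $D_t$ where $t$ is not an impact time. It is injective there, because flights and resets can be run backwards. It also preserves the symplectic form and hence the volume; see \cite[\S4]{COG} or \cite[Theorem~5]{CO25}. By Fubini's theorem, every measurable $A\subset T^*M$ satisfies
\begin{equation}\label{eq:occupation}
\int_{T^*M}\big|\{0\le t<\min(T,\zeta(z)):\varphi_t(z)\in A\}\big|\,dz\ \le\ T\vol(A).
\end{equation}
The next lemma is the usual flux argument for billiards, cf.\ \cite[Ch.~6]{CFS}. We include it to avoid checking the boundary identity property assumed in \cite{COG}.

\begin{lemma}\label{lem:null}
The points with a grazing or a steady Zeno extremal form a null set.
\end{lemma}
\begin{proof}
Let $\psi_s$ be the flow of \eqref{eq:flight} with the walls ignored. The set $\{q\in\partial Q,\ v_n=0\}$ has codimension two, so the union of its images under all $\psi_s$ is null. A grazing extremal spends positive time in this union. By \eqref{eq:occupation}, the grazing points are null.

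Let $\Sigma$ be a compact subset of $\{q\in\partial Q\}$. Let $N(z)$ count the impacts before $\min(T,\zeta(z))$ whose pre-impact state lies in $\Sigma$. The set $A_\varepsilon=\bigcup_{0\le s\le\varepsilon}\psi_{-s}(\Sigma)$ has volume $O(\varepsilon)$, and $N(z)$ is at most the lower limit, as $\varepsilon\to0$, of $\varepsilon^{-1}$ times the time spent in $A_\varepsilon$. By \eqref{eq:occupation} and Fatou's lemma, $N$ is integrable and so finite almost everywhere. Now take countably many $\Sigma$ and $T$.
\end{proof}

\section{The Volume of Surviving Extremals}\label{sec:volume}
In this section the table has finite horizon. We show that a large extremal can survive only if, for part of its life, its control is almost exactly parallel to its velocity. Such states have very small volume.

For an integer $k\ge2$ put
\[
\Lambda=2^k,\qquad \tau=k^{-2},\qquad \sigma=\gamma+\Lambda^{-1}.
\]
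The notation $x\lesssim y$ means $x\le Ck^Cy$, where $C$ depends only on the table, $V$ and $U$. For an interval $I$, let $\frac12I$ be the concentric interval of half the length.

\begin{proposition}\label{prop:thin}
There are $k_0$ and $C_0$, depending only on the table, $V$ and $U$, with the following property. Let $k\ge k_0$ and $I=[t_*-\tau,t_*+\tau]\subset[0,\zeta)$. Suppose that $\max(r,a)\le2\Lambda$ on $I$ and $\max(r,a)\ge\Lambda$ at $t_*$. Then during $I$ the extremal spends time at least $k^{-C_0}$ in
\[
A_k=\big\{r\ge k^{-C_0}\Lambda,\quad \max(r,a,|j|)\le k^{C_0}\Lambda,\quad |X|+\Lambda w\le k^{C_0}\sigma\big\}.
\]
\end{proposition}
\begin{proof}
Throughout, $k$ is large.

\emph{Step 1: bounds on the co-state.} Test \eqref{eq:convex1} against a cutoff that is supported in $I$, equals $1$ on $\frac12I$, and has second derivative $O(\tau^{-2})$. This gives
\begin{equation}\label{eq:jerk}
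\int_{\frac12I}|j|^2\,dt\le C\Lambda^2/\tau .
\end{equation}
So $|j|\lesssim\Lambda$ at some time in $I$, and hence $|H|\lesssim\Lambda^2$. Since $H$ is conserved, \eqref{eq:H} gives $|v\cdot j|\lesssim\Lambda^2$ on all of $I$.

\emph{Step 2: an interval of high speed.} Suppose first that $a(t_*)\ge\Lambda$. By \eqref{eq:jerk} and Cauchy--Schwarz, there is a constant $c<1/4$ such that $|\tilde u(t)-\tilde u(t_*)|\le\Lambda/4$ on $[t_*,t_*+c\tau]$. Also $|f|\le\Lambda/4$. Therefore
\[
|\tilde v(t_*+c\tau)-\tilde v(t_*)|\ge c\tau\Lambda/2,
\]
and $r\ge c\tau\Lambda/4$ at one of these two times. If instead $r(t_*)\ge\Lambda$, the same bound holds at $t_*$. Since $|\dot r|\le3\Lambda$, in both cases there is an interval $J\subset\frac12I$ of length $c\tau/24$ on which $r\ge c\tau\Lambda/8$. On $J$ we then have
\begin{equation}\label{eq:error}
\mathcal E\lesssim w|X|+w^2+\gamma(\Lambda+|j|)w .
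\end{equation}

\emph{Step 3: a Poincar\'e inequality.} We claim that every Lipschitz function $g$ on $J$ satisfies
\begin{equation}\label{eq:poincare}
\Lambda^2\int_Jg^2\,dt\ \lesssim\ \int_J\dot g^2\,dt+\sum_{t_i\in J}|v_n(t_i)|\,g(t_i)^2 .
\end{equation}
By finite horizon and compactness, there is $\rho>0$ such that every segment of length $L$ contains a point at distance at least $\rho$ from $\hat Q$. Put $h=L/\min_Jr$, so that $h\lesssim\Lambda^{-1}$. Let $[t,t+h]\subset J$. The segment $q(t)+sv(t^+)$, $0\le s\le h$, has length at least $L$, while the extremal stays in $\hat Q$. Hence for some $s\in[0,h]$,
\[
\rho\le|q(t+s)-q(t)-sv(t^+)|\le\tfrac32\Lambda h^2+2h\sum_{t<t_i<t+h}|v_n(t_i)| .
\]
The first term on the right is less than $\rho/2$, so the sum is at least $\rho/(4h)$.

Divide $J$ into intervals $J'$ with lengths in $[h,2h]$. For each $t_i$ in the interior of $J'$,
\[
\int_{J'}g^2\,dt\le4h\,g(t_i)^2+8h^2\int_{J'}\dot g^2\,dt .
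\]
Average over these $t_i$ with weights $|v_n(t_i)|$, whose total is at least $\rho/(4h)$, and then sum over $J'$. This proves \eqref{eq:poincare}.

\emph{Step 4: a Caccioppoli iteration.} Put $J_0=J$, $J_{l+1}=\frac12J_l$ and $F_l=\int_{J_l}(|X|^2+\Lambda^2w^2)\,dt$. For $0\le l\le3$, choose a smooth cutoff $0\le\chi\le1$ supported in $J_l$, equal to $1$ on $J_{l+1}$, with $|\dot\chi|\lesssim1$. Set
\[
F=\int\chi^2\big(|X|^2+\Lambda^2w^2\big)\,dt,\qquad N=\int_{J_l}w^2\,dt .
\]
Both are finite because $I$ contains finitely many impacts. Test \eqref{eq:convex2} against $\chi^2$. By \eqref{eq:error}, \eqref{eq:jerk} and Cauchy--Schwarz,
\[
\int\chi^2|X|^2\,dt+\sum_i|v_n(t_i)|\,(\chi w)(t_i)^2\ \lesssim\ \sqrt{NF}+N+\gamma\sqrt F .
\]
The last term comes from $\|\Lambda+|j|\|_{L^2(J)}\lesssim\Lambda$ and $\|\chi w\|_{L^2}\le\sqrt F/\Lambda$. Now apply \eqref{eq:poincare} to $g=\chi w$, using $|\dot w|\le|X|$. We obtain $F\lesssim\sqrt{NF}+N+\gamma\sqrt F$, and therefore
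\[
F_{l+1}\le F\lesssim N+\gamma\le\Lambda^{-2}F_l+\gamma .
\]
For $l=0$ the bound $w\le4\Lambda^2$ gives $N\lesssim\Lambda^4$, so $F_1\lesssim\Lambda^4$. Three more steps give $F_4\lesssim\Lambda^{-2}+\gamma\le\sigma^2$.

By this bound, \eqref{eq:jerk} and Chebyshev's inequality, both $|X|+\Lambda w\lesssim\sigma$ and $|j|\lesssim\Lambda$ hold on at least half of $J_4$. The proposition follows for large $C_0$.
\end{proof}

\begin{lemma}\label{lem:volume}
For every $E>0$,
\[
\vol(A_k)\lesssim\sigma^{2d-2}\Lambda^{5-2d},\qquad \vol\big(A_k\cap\{|H|\le E\}\big)\lesssim E\,\Lambda^{3-2d}.
\]
\end{lemma}
\begin{proof}
The pair $(q,v)$ ranges over a set of volume $\lesssim\Lambda^d$. Split $u$ and $j$ into components parallel and orthogonal to $v$. Each parallel component lies in an interval of length $\lesssim\Lambda$. The orthogonal component of $u$ has norm $w/r\lesssim\sigma\Lambda^{-2}$. Once $(q,v,u)$ is fixed, the bound on $X=f\wedge u+v\wedge j$ confines the orthogonal component of $j$ to a set of diameter $\lesssim\sigma\Lambda^{-1}$. The volume is thus $\lesssim\Lambda^{d+2}(\sigma^2\Lambda^{-3})^{d-1}$.

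If also $|H|\le E$, then \eqref{eq:H} confines the parallel component of $j$ to an interval of length $2E/r\lesssim E/\Lambda$. Since $\sigma\le2$, the second bound follows.
\end{proof}

\begin{theorem}[Finite Volume]\label{thm:forced}
Let $Q\subset\T^d$ be a dispersing table with finite horizon. Let $V$ and $U$ be smooth, with $V$ satisfying Assumption~\ref{ass:force}. Then for all $T,E>0$,
\[
\vol\big(D_T\cap\{|H|\le E\}\big)<\infty .
\]
If $d\ge3$, or if the problem is free, then $\vol(D_T)<\infty$. Almost every point outside $D_T$ is spasmodic Zeno.
\end{theorem}
\begin{proof}
The sets $D_T$ decrease with $T$, so we may assume $T\le1$. Choose $k_1\ge k_0$ with $\sum_{k\ge k_1}k^{-2}<T/4$. Let $z\in D_T$ and put $m=\max(r,a)$, a continuous function on $[0,T]$.

Suppose that $m\le2^{k_1}$ on $[T/4,3T/4]$. The proof of \eqref{eq:jerk} then bounds $\int_{3T/8}^{5T/8}|j|^2dt$ independently of $z$. So the extremal spends time at least $T/8$ in a compact set $A_*$ that does not depend on $z$.

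Otherwise we use a doubling argument, as in \cite{PQS}. Pick $s_{k_1}\in[T/4,3T/4]$ with $m(s_{k_1})\ge2^{k_1}$. Given $s_k$, if $m>2^{k+1}$ at some time within $k^{-2}$ of $s_k$, call that time $s_{k+1}$. All the intervals involved lie in $(0,T)$ by the choice of $k_1$. The process stops because $m$ is bounded. At the last index $k$, Proposition~\ref{prop:thin} applies with $t_*=s_k$.

These two alternatives and \eqref{eq:occupation} give
\[
\vol(D_T)\le8\vol(A_*)+\sum_{k\ge k_1}k^{C_0}\vol(A_k).
\]
Since $H$ is conserved, the same inequality holds with every set intersected with $\{|H|\le E\}$. By Lemma~\ref{lem:volume}, the terms of the series are then $\lesssim E\,2^{(3-2d)k}$, which is summable for $d\ge2$. Without the restriction on $H$ they are $\lesssim2^{(5-2d)k}$, which is summable for $d\ge3$. For the free problem $\sigma=2^{-k}$, and they are $\lesssim2^{(7-4d)k}$, which is summable for $d\ge2$. The last assertion follows from Lemma~\ref{lem:null}.
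\end{proof}

Each set $\{|H|\le E\}$ has infinite volume, because it places no restriction on the part of $j$ orthogonal to $v$. The hypotheses are also stable: positive curvature, finite horizon and the strict inequality $f_n>0$ persist under $C^2$-small changes of the walls and the potential.

For the free problem, a scaling symmetry turns finiteness into an exact law.

\begin{theorem}[Survival Law]\label{thm:free}
Consider the free problem on a dispersing table $Q\subset\T^d$, $d\ge2$, with finite horizon. There is a constant $0<c_Q<\infty$ such that
\[
\vol(D_T)=c_Q\,T^{-6d}\qquad\text{for all }T>0 .
\]
For almost every $x\in M$, almost every covector in $T_x^*M$ has a spasmodic Zeno extremal.
\end{theorem}
\begin{proof}
For $s>0$ let $S_s(q,v,u,j)=(q,sv,s^2u,s^3j)$. By \eqref{eq:flight} and \eqref{eq:reset}, $\varphi_t\circ S_s=S_s\circ\varphi_{st}$. Hence $D_T=S_{1/T}(D_1)$, and $S_s$ has Jacobian $s^{6d}$. The constant $c_Q=\vol(D_1)$ is finite by Theorem~\ref{thm:forced}. It is positive because $D_1$ is open and contains the interior points $(q,0,0,0)$.

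Letting $T\to\infty$ shows that the complete extremals form a null set. Lemma~\ref{lem:null} and Fubini's theorem finish the proof.
\end{proof}

In the setting of Theorem~\ref{thm:free}, the time-$T$ shooting map from almost any initial state is defined only on a set of covectors of finite measure. A covector drawn uniformly from a ball of radius $\varrho$ in such a fiber survives with probability $O(\varrho^{-2d})$.

\section{Zeno Executions on Planar Tables}\label{sec:planar}
In this section $d=2$, the problem is free, and nothing is assumed about the horizon.

\begin{definition}[Blow-up Cone]
Let $\mathcal C\subset T^*M$ be the open set where
\[
u\cdot v>0\qquad\text{and}\qquad 0<|u|^2\,(v\cdot j)<(u\cdot v)(u\cdot j).
\]
\end{definition}

\begin{theorem}\label{thm:planar}
For the free problem on any dispersing table $Q\subset\T^2$, the following hold.
\begin{enumerate}
\item A non-grazing extremal is Zeno if and only if it enters $\mathcal C$.
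\item Let $\mu=(1+2\kappa\ell_0)^{1/48}$. Every Zeno extremal satisfies
\[
|v(t_i)|\ge c\mu^i,\qquad \zeta-t_i\le C\mu^{-i},\qquad \int_0^\zeta|u|^2\,dt=\infty,
\]
with $c$ and $C$ depending on the extremal. In particular, it is spasmodic.
\item Almost every point of $T^*M$ has a Zeno extremal.
\end{enumerate}
\end{theorem}

The theorem is the combination of Propositions~\ref{prop:sufficient}, \ref{prop:necessary} and \ref{prop:ae} below with Lemma~\ref{lem:null}.

\subsection{Planar Identities}
We now regard $W$ and $X$ as signed scalars in the unfolded frame, and put
\[
W=\tilde v\times\tilde u,\qquad X=\tilde v\times\tilde\jmath,\qquad Z=\tilde u\times\tilde\jmath,\qquad b=v\cdot j=H+\tfrac12a^2 .
\]
Reversing the orientation of the plane changes the signs of $W$, $X$ and $Z$ together. At an impact $|Pu|=r|u_\perp|/|v_n|$, where $u_\perp=u-Kv/r^2$. So $\Theta u=\theta u_\perp$ with $\theta\ge2\kappa r^2/|v_n|\ge2\kappa r$. The equations of motion give
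\begin{equation}\label{eq:planar}
\begin{aligned}
&\dot W=X,\qquad \dot X=Z,\qquad \dot Z=0 &&\text{during flights},\\
&W^+=W,\qquad X^+=X+\theta W,\qquad Z^+=Z+\theta KW/r^2 &&\text{at impacts}.
\end{aligned}
\end{equation}
Elementary vector identities give
\begin{equation}\label{eq:algebra}
KX=r^2Z+bW,\qquad WZ=K(u\cdot j)-a^2b,\qquad KZ=a^2X-(u\cdot j)W .
\end{equation}
In particular $\mathcal C=\{K>0,\ b>0,\ WZ>0\}$. We also have
\begin{equation}\label{eq:scalar}
\frac{d}{dt}r^2=2K,\qquad \dot K=a^2+b=\tfrac32a^2+H,\qquad \frac{d}{dt}\frac Wa=\frac{KZ}{a^3},
\end{equation}
the last where $a>0$. By \eqref{eq:convex1}, $u\cdot j$ is non-decreasing and $a^2$ is convex. Where $a>0$, the function $a$ is itself convex, since $\dot a=u\cdot j/a$ jumps upward at impacts and $a\ddot a=|j|^2-\dot a^2\ge0$ during flights.

Two geometric facts are needed. The first says that repeated impacts on one scatterer force the unfolded velocity to turn. Let $n_i$ be the normal at time $t_i$ and $\tilde n_i=G(t_i^-)n_i$.

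\begin{lemma}\label{lem:turn}
Suppose that the impacts at $t_{i-1},t_i,t_{i+1}$ are on the same scatterer in $\R^2$, and that $W>0$ on $[t_{i-1},t_{i+1}]$. Let $\phi$ be a continuous argument of $\tilde v$. Let $(\alpha_i,\alpha_i+\pi)$ be the interval of angles containing $\phi(t_i)$ whose directions have negative inner product with $\tilde n_i$. Then
\[
\phi(t_{i-1})\le\alpha_i\qquad\text{and}\qquad\phi(t_{i+1})\ge\alpha_i+\pi .
\]
\end{lemma}
\begin{proof}
The integrals of $\tilde v\cdot\tilde n_i$ over the two flights are $(q(t_i)-q(t_{i\pm1}))\cdot n_i$. Both are non-negative by convexity of the scatterer. So $\phi$ takes a value outside $(\alpha_i,\alpha_i+\pi)$ during each flight. It is increasing because $\dot\phi=W/r^2$.
\end{proof}

The second fact replaces the finite horizon.

\begin{lemma}\label{lem:strip}
If $(t,t+h)$ is contained in a flight, then the values at $t^+$ satisfy
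\[
|W|\le C\Big(\frac r{h^2}+\frac ah\Big),\qquad |X|\le C\Big(\frac r{h^3}+\frac{|j|}h\Big),\qquad |Z|\le C\Big(\frac a{h^3}+\frac{|j|}{h^2}\Big),
\]
where $C$ depends only on the table.
\end{lemma}
\begin{proof}
Since $Q$ omits an open subset of $\T^2$, there is a real trigonometric polynomial $g$ with mean zero and $g\ge1$ on $Q$. Then $\int_0^1g(q(t+sh))\,ds\ge1$. So one of the finitely many frequencies $\nu\ne0$ of $g$ satisfies
\[
\Big|\int_0^1e^{2\pi\mathrm i\,\nu\cdot q(t+sh)}\,ds\Big|\ge c .
\]
The phase is a cubic polynomial in $s$. Van der Corput's estimate \cite[Proposition~2.1]{SW} states that a real polynomial $p(s)=\sum_{l=0}^3c_ls^l$ satisfies $|\int_0^1e^{\mathrm ip}\,ds|\le C(|c_1|+|c_2|+|c_3|)^{-1/3}$. With $e=\nu/|\nu|$, it follows that
\[
|e\cdot v|\,h+|e\cdot u|\,h^2+|e\cdot j|\,h^3\le C .
\]
Now use $|x\times y|\le|x||e\cdot y|+|y||e\cdot x|$.
\end{proof}

\subsection{The Cone Criterion}
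\begin{proposition}\label{prop:sufficient}
A non-grazing extremal that enters $\mathcal C$ is Zeno and satisfies the estimates in Theorem~\ref{thm:planar}(2).
\end{proposition}
\begin{proof}
Start the clock inside $\mathcal C$, and allow constants to depend on the extremal. Initially $u\cdot j>0$, and this persists. Hence $a$ and $b$ increase, and by \eqref{eq:scalar} so do $K$ and $r$. Choose the orientation so that $W,Z>0$ initially. Then $X>0$ by \eqref{eq:algebra}, and $W,X,Z$ are non-decreasing by \eqref{eq:planar}. So the extremal stays in $\mathcal C$. Moreover,
\begin{equation}\label{eq:conefacts}
W\ge ca,\qquad b\le Ca^2,\qquad r\le Ca^2 .
\end{equation}
The first bound holds because $W/a$ increases, and the second because $a\ge c$. For the third, convexity gives $\dot a\ge c$, so $\dot r\le a\le Ca\dot a$.

By Lemma~\ref{lem:strip} every flight is finite, so there are infinitely many impacts. Put $h_i=t_{i+1}-t_i$, and let a subscript $i$ denote a value at $t_i^+$.

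\emph{The speed grows geometrically.} By \eqref{eq:planar}, $W_{i+1}\ge W_i+X_ih_i\ge W_i(1+2\kappa r_ih_i)$. Since $r_{i+1}\ge r_i$,
\[
r_{i+1}W_{i+1}\ge r_iW_i\,(1+2\kappa\,r_{i+1}h_i).
\]
During a flight $\tilde\jmath$ is constant and $X,b>0$, so $\tilde v$ turns by less than $\pi/2$. By Lemma~\ref{lem:turn}, three consecutive impacts cannot be on the same scatterer. Thus $r_{i+1}h_i\ge\ell_0$ for at least one of any two consecutive indices, and $r_iW_i\ge c(1+2\kappa\ell_0)^{i/2}$.

The vectors $v,u,j$ have positive mutual inner products, so
\[
r_{i+1}=\big|v_i+u_ih_i+\tfrac12j_ih_i^2\big|\ge\tfrac12h_i|u_i+j_ih_i|=\tfrac12h_ia_{i+1}.
\]
Whenever $r_{i+1}h_i\ge\ell_0$, this gives $r_{i+1}W_{i+1}\le r_{i+1}^2a_{i+1}\le2r_{i+1}^4/\ell_0$. As $r$ is increasing, for all $i$ we get
\begin{equation}\label{eq:speed}
r_i\ge c\,(1+2\kappa\ell_0)^{i/8}.
\end{equation}

\emph{The flight times are summable.} Fix an impact and drop the subscript. We claim that one of the five quantities
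\begin{equation}\label{eq:five}
rh,\qquad ah^2,\qquad ah^3,\qquad a^2h^5,\qquad rh^2
\end{equation}
is at most $C$. Since $K^2+W^2=r^2a^2$, either $W\ge ra/2$ or $K\ge ra/2$. In the first case, the bound on $W$ in Lemma~\ref{lem:strip} shows that $rh\le C$ or $ah^2\le C$.

In the second case, \eqref{eq:planar} and \eqref{eq:conefacts} give $Z\ge2\kappa KW/r\ge ca^2$. Also
\[
r|j|\le X+b\le C\big(rh^{-3}+|j|h^{-1}+a^2\big).
\]
So either $rh\le C$, or the middle term can be absorbed and $|j|\le C(h^{-3}+a^2/r)$. In the latter event the bound on $Z$ in Lemma~\ref{lem:strip} gives
\[
a^2\le C\Big(\frac a{h^3}+\frac1{h^5}+\frac{a^2}{rh^2}\Big),
\]
which proves the claim.

Since $a\ge c\sqrt r$ and $r\ge c$, a bound on any quantity in \eqref{eq:five} implies $h\le Cr^{-1/6}$. With \eqref{eq:speed} this yields $h_i\le C\mu^{-i}$. Hence $\zeta<\infty$ and $\zeta-t_i\le C\mu^{-i}$. Finally, $r(t)\le r(0)+(\zeta\int_0^ta^2)^{1/2}$ and $r\to\infty$, so the cost diverges.
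\end{proof}

\begin{proposition}\label{prop:necessary}
Every Zeno extremal enters $\mathcal C$.
\end{proposition}
\begin{proof}
We first show that $r$ is unbounded. Suppose it is bounded. Then $q(t)$ converges as $t\to\zeta$. All late impacts are on one scatterer, and the normals $n_i$ converge. No late flight can have a constant direction of motion, because a ray leaving a convex body does not return to it.

The function $\dot K=\frac32a^2+H$ is convex, so $K$ is monotone near $\zeta$. If $K$ vanished on a final interval, then $a$ would be constant there. This would give $j=0$ by \eqref{eq:convex1} and then $a^2=\dot K=0$, so the flights would be straight. Hence $K$ has a fixed strict sign near $\zeta$, and in particular $u,v\ne0$ there.

Suppose that $W$ vanishes at a late time. If $Z$ also vanishes then, so does $X$ by \eqref{eq:algebra}. Then $W\equiv0$ afterwards by \eqref{eq:planar}, and the flights are straight, which is impossible. So $Z\ne0$, and we may orient the plane so that $KZ>0$. By \eqref{eq:scalar}, $W/a$ increases as long as $KZ>0$. By \eqref{eq:planar}, $\operatorname{sgn}(K)Z$ does not decrease as long as $W\ge0$. So $W>0$ from then on. Whether or not $W$ has a late zero, we may therefore assume that $W>0$ near $\zeta$.

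Near $\zeta$, the angle from $\tilde v$ to $\tilde u$ thus stays in one quadrant, and the monotone function $u\cdot j$ does not change sign. During a flight $\tilde u$ moves along a line with $|\tilde u|$ monotone and non-zero, so it turns by at most $\pi/2$. Hence $\phi=\arg\tilde v$ increases by at most $(N+1)\pi/2$ over $N$ late flights.

On the other hand, Lemma~\ref{lem:turn} gives $\alpha_{i+1}\ge\phi(t_i)>\alpha_i$. Since $|\tilde n_{i+1}+\tilde n_i|=|n_{i+1}-n_i|\to0$, the positive numbers $\alpha_{i+1}-\alpha_i$ tend to $\pi$ modulo $2\pi$. So $\phi$ increases by at least $(\pi-o(1))N$ over $N$ flights. This contradiction shows that $r$ is unbounded.

Because $\zeta<\infty$, both $a$ and $K$ are then unbounded above. Convexity of $a^2$ gives $a\to\infty$, and then $K\to\infty$ by \eqref{eq:scalar}. Near $\zeta$ we have $K>0$ and $0<b\le a^2$, and hence $2b\le\dot K\le2a^2$. If the extremal never entered $\mathcal C$, then $WZ\le0$ there. By \eqref{eq:algebra}, $Ka\dot a\le a^2b\le\frac12a^2\dot K$, so $a^2/K$ would be non-increasing. Then $\dot K\le CK$, which contradicts $K\to\infty$ in finite time.
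\end{proof}

\subsection{Complete Extremals}
\begin{proposition}\label{prop:ae}
The points with a complete extremal form a null set.
\end{proposition}
\begin{proof}
We use the following consequence of \eqref{eq:occupation} and Fatou's lemma. Let $\Omega_T$, $T\in\mathbb N$, be sets of volume at most $\beta$. Then the points whose extremals spend at least half of $[T,2T]$ in $\Omega_T$ for all large $T$ have volume at most $4\beta$.

\emph{Case 1: $u\cdot j\le0$ for all time.} Here $a$ is non-increasing. By \eqref{eq:convex1}, $\int_t^\infty|j|^2\le-(u\cdot j)(t)$. A second integration gives $\int_0^\infty t|j|^2dt\le a(0)^2/2$, so $\int_T^{2T}|j|^2dt=o(1/T)$. Restrict to points with $r(0),a(0)\le N$, and fix $\varepsilon>0$. For large $T$ the extremal spends at least half of $[T,2T]$ in
\[
\Omega_T=\{r\le3NT,\ a\le N,\ |j|\le\varepsilon/T\},
\]
which has volume at most $C_N\varepsilon^2$. Let $\varepsilon\to0$ and take the union over $N\in\mathbb N$.

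\emph{Case 2: $u\cdot j>0$ at some time.} Then eventually $\dot a\ge c>0$, and so eventually $b,K>0$. By Proposition~\ref{prop:sufficient} the extremal never enters $\mathcal C$. At late times we therefore have $WZ\le0$, that is, $K\dot a\le ab$. Since $\frac{d}{dt}(ab)=\dot a\dot K$,
\[
\frac{d}{dt}\frac{ab}{K}=\frac{\dot K\,(K\dot a-ab)}{K^2}\le0 .
\]
Hence $\dot a\le ab/K\le C$ and $K\ge ca^3$ at late times.

By \eqref{eq:scalar} and $WZ\le0$, the function $|W|/a$ is non-increasing at late times. While it is positive its derivative is $-K|Z|/a^3$. If it reaches zero it stays there, and then $Z=0$. In both cases $\int^\infty|Z|\,dt<\infty$.

It follows that there is $N\in\mathbb N$, depending on the extremal, with the following property. For every $\varepsilon>0$ and all large $T$, the extremal spends at least half of $[T,2T]$ in
\[
\Omega_T=\Big\{0<a\le3NT,\quad \frac1N\le\frac{u\cdot j}{a}\le N,\quad |Z|\le\frac\varepsilon T,\quad \frac{|W|}{a}\le N,\quad |H|\le N\Big\}.
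\]
To estimate its volume, fix $(q,u)$ and split $j$ and $v$ into components parallel and orthogonal to $u$. Then $j$ lies in a rectangle of area at most $2N\varepsilon/(aT)$. The orthogonal component of $v$ lies in an interval of length $2N$. Given these, $|H|\le N$ confines the parallel component of $v$ to an interval of length at most $2N^2$. Thus
\[
\vol(\Omega_T)\le\frac{C_N\,\varepsilon}{T}\int_{|u|\le3NT}\frac{du}{|u|}\le C_N\,\varepsilon .
\]
Again let $\varepsilon\to0$ and take the union over $N$.
\end{proof}

These results describe the extremal flow. They do not assert that minimizers are Zeno. In the planar free problem, an extremal followed up to its Zeno time has infinite cost. They are also consistent with the theorem of \cite[\S7]{COG} on steady Zeno. What they rule out is a general extension of that theorem to all Zeno extremals. They also show that the hypothesis of no spasmodic extremals, used there for terminal conditions, can fail at almost every point.

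\section{Examples}\label{sec:examples}
\begin{example}[One small disk]\label{ex:disk}
On the empty torus $\T^2$, every extremal of the free problem is a cubic polynomial and is complete. Remove a disk of any radius less than $1/4$, centered at the origin. By Theorem~\ref{thm:planar}, almost every extremal now reaches infinite speed in finite time.

For instance, $v=(1,0)$, $u=(2,1)$, $j=(1,1)$ lies in $\mathcal C$, so from any position this extremal either grazes or is Zeno. For fixed $v\ne0$, membership in $\mathcal C$ means that the directions of $v,u,j$ occur in this order within an angle smaller than $\pi/2$. This holds for one sixteenth of every centered ball in the cotangent fiber.

This table has infinite horizon, and $\vol(D_T)=\infty$ for every $T$. Indeed, a cubic whose second coordinate stays in $(1/4,3/4)$ during $[0,T]$ survives, whatever its first coordinate does. So the horizon condition cannot be dropped from the volume statements of Theorems~\ref{thm:forced} and~\ref{thm:free}.
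\end{example}

\begin{example}[A stable equilibrium]\label{ex:elliptic}
On any dispersing table, take coordinates centered at an interior point. Near that point let
\[
V=\tfrac12\varepsilon|q|^2,\qquad U=-\tfrac18\varepsilon^2|q|^2,\qquad\varepsilon>0,
\]
and multiply both by a fixed cutoff that vanishes near the walls. Assumption~\ref{ass:force} holds. Near the origin, \eqref{eq:flight} is the linear system
\[
\frac{d^2}{dt^2}\begin{pmatrix}q\\u\end{pmatrix}=\begin{pmatrix}-\varepsilon&1\\ \varepsilon^2/4&-\varepsilon\end{pmatrix}\begin{pmatrix}q\\u\end{pmatrix}.
\]
The $2\times2$ matrix has the distinct negative eigenvalues $-\varepsilon/2$ and $-3\varepsilon/2$. All sufficiently small initial data therefore give complete extremals without impacts. So arbitrarily small $V$ and $U$ can give the complete extremals positive volume, and the ``almost every'' conclusion of Theorem~\ref{thm:free} does not extend to the setting of Theorem~\ref{thm:forced}.
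\end{example}

\section{Conclusions}
This work examined whether the symplectic structure of the hybrid maximum principle makes spasmodic Zeno extremals rare for mechanical systems with quadratic cost. For the free problem on a planar or finite-horizon dispersing table, they have full measure. Volume preservation is what makes the proofs work: extremals that survive must pass through sets of small volume, so there are few of them. Three questions remain.

\subsection{Infinite horizon in higher dimensions}
Theorem~\ref{thm:planar} relies on the monotone turning of the velocity in the plane. We do not know whether almost every extremal of the free problem is Zeno when $d\ge3$ and the horizon is infinite.

\subsection{The form of the blow-up}
For $d\ge3$, Theorem~\ref{thm:free} shows that the impact states escape to infinity in $T^*M$. We have not shown that the speed itself diverges, as it does in the plane.

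\subsection{Focusing walls}
Inside a convex table the operator $\Theta$ changes sign, and the proof of Lemma~\ref{lem:convex} no longer applies. The present methods do not determine the size of the spasmodic Zeno set even for the disk.

\end{document}
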